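\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\cV{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for the conditional covariance tests based on the 20/60/20 rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Wo\'zny, Jaworski, Jelito, Pitera and Wy\l oma\'nska that their three conditional covariance test statistics are asymptotically standard normal under bivariate normality. The 20/60/20 clusters have deterministic sizes, so a constant can be added to the summands in each cluster without affecting the fluctuations. If these constants make the regression function continuous, then observations that fall into the wrong cluster are negligible. What remains is one sum of independent random variables, whose variance follows from orthogonality. The proof uses only the law of large numbers, the univariate central limit theorem, Chebyshev's inequality and Slutsky's theorem. It treats all contrasts at once and gives compact formulas for the normalising constants.
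\end{abstract}

\begin{keyword}
conditional covariance \sep 20/60/20 rule \sep multivariate normality test \sep asymptotic normality \sep concomitants of order statistics
\end{keyword}

\end{frontmatter}

\section{Introduction}

Covariance matrices computed on selected parts of a population can reveal dependence patterns that the overall covariance matrix misses. For Gaussian vectors they obey a simple rule, found by \cite{JP16}: if the population is cut into three clusters along a linear combination of the margins, in a particular ratio close to 20/60/20, then the three conditional covariance matrices coincide. We refer to \cite{JP21} for a univariate normality test built on this rule, to \cite{P25} for financial applications, and to \cite{BJP26} for population results on other dispersion measures.

In this context, \cite{W24} introduced three statistics, $T_n$, $L_n$ and $R_n$, that compare the sample covariances in the tail clusters and in the central cluster. Their main result (Theorem~4 therein) says that all three are asymptotically standard normal under bivariate normality. The difficulty is that the clusters are determined by ranks, so the summands are dependent. The original proof, which is the only one we know of, first studies directed sums with binomial limits. It then expands five types of trimmed sums, taking two of the expansions from \cite{JP21}, and carries the remainders through the covariance formula. Finally, it applies the central limit theorem to a fifteen-dimensional vector.

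In this paper we prove the same result, stated as Theorem~\ref{th:main}, with one elementary lemma in place of all these steps. The idea is to work with the whole contrast instead of individual clusters and moments. Since the cluster sizes are fixed, we are free to add a constant to the summands in each cluster. We choose the constants so that the conditional mean of a summand does not jump at the two cut points. Only $O_\bP(\sqrt n)$ observations are put into different clusters by the sample and population quantiles, and they all lie near a cut point. Hence, moving them costs $o_\bP(\sqrt n)$, and no boundary terms are left to track.

Several ingredients are borrowed. First, the comparison of sums trimmed by rank with sums trimmed by value goes back to \cite{S73}. Our constants are a repackaging of the Winsorisation terms that appear there; see also \cite{G17}. Second, conditioning on the ordering variable is the basic device in the theory of concomitants, see \cite{B74}. General limit theorems in that setting were obtained by \cite{Y81} and \cite{DE00}, so the conclusion of Lemma~\ref{lm:main} is of a known type. Third, centring at the population conditional mean is used in \cite{JP21}. Finally, the representation by two independent normal variables and the three-term form of the variance are those of \cite{W24}. Our contribution is the shorter argument, which relies on none of the limit theorems in these works.

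Section~\ref{S:prelim} fixes the notation and recalls the 20/60/20 rule. Section~\ref{S:stat} defines the statistics and states the theorem. The proof and the evaluation of the constants are given in \ref{S:proofs}.

\section{Preliminaries}\label{S:prelim}

Let $X=(X_1,X_2)^\top\sim N_2(\mu,\Sigma)$. As in \cite{W24}, the vector $X$ is non-degenerate, i.e. $\Sigma$ is positive definite. We denote the variances by $\sigma_1^2,\sigma_2^2$ and the covariance by $r$. For a fixed $\alpha\in\bR^2\setminus\{0\}$, the \emph{benchmark} is $Y:=\alpha^\top X$, and $V$ is its standardised version. Completing $V$ to an orthonormal basis of the span of $X_1-\mu_1$ and $X_2-\mu_2$, we get a standard normal $W$, independent of $V$, such that
\begin{equation}\label{eq:repr}
X_j=\mu_j+a_jV+b_jW,\quad j=1,2,\qquad\text{where}\quad (a_1,a_2)^\top=\frac{\Sigma\alpha}{\sqrt{\alpha^\top\Sigma\alpha}}.
\end{equation}

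\subsection{Conditional moments and the 20/60/20 rule}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The split is defined by the unique $c>0$ satisfying
\begin{equation}\label{eq:c}
c\,\Phi(-c)=\phi(c)\,(1-2\Phi(-c)),
\end{equation}
see Lemma~3.3 in \cite{JP16}. We set $q:=\Phi(-c)$ and $p:=1-2q$, so that $c\approx0.848465$ and $q\approx0.198090$. The intervals
\[
I_1:=(-\infty,-c],\qquad I_2:=(-c,c],\qquad I_3:=(c,\infty)
\]
have standard normal probabilities $(p_1,p_2,p_3):=(q,p,q)$. By \eqref{eq:c}, we can define $\lambda:=\phi(c)/q=c/p$. The conditional means $\lambda_k:=\bE[V\mid V\in I_k]$ are then $-\lambda$, $0$ and $\lambda$. Integration by parts shows that the conditional variance of $V$ is $1+c\lambda-\lambda^2$ on each tail and $1-2c\phi(c)/p$ in the centre. Substituting $c=p\lambda$ and $\phi(c)=q\lambda$, we obtain the 20/60/20 rule
\begin{equation}\label{eq:rule}
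\Var[V\mid V\in I_k]=s:=1-2q\lambda^2,\qquad k=1,2,3.
\end{equation}

\section{Conditional covariance test statistics and their asymptotic distribution}\label{S:stat}

Consider an i.i.d. sample $(X_{i,1},X_{i,2})_{i=1}^n$ from $X$, where $n\geq6$, with sample covariance matrix $\hat\Sigma$. Rank the observations by their benchmark values, which are almost surely distinct. Let $B_1$, $B_2$ and $B_3$ be the sets of indices whose ranks lie in $(0,[nq]]$, $([nq],[n(1-q)]]$ and $([n(1-q)],n]$, respectively, where $[\cdot]$ is the integer part. The sizes $m_k:=|B_k|$ are deterministic and $|m_k-np_k|\leq1$. The sample conditional covariances are
\[
\hat r_k:=\frac1{m_k}\sum_{i\in B_k}(X_{i,1}-\hat\mu_{k,1})(X_{i,2}-\hat\mu_{k,2}),\qquad\text{where}\quad \hat\mu_{k,j}:=\frac1{m_k}\sum_{i\in B_k}X_{i,j}.
\]

Fix a \emph{contrast}, i.e. a vector $w\in\bR^3\setminus\{0\}$ with $w_1+w_2+w_3=0$, and put $\omega_k:=w_k/p_k$. Let
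\begin{equation}\label{eq:u}
u(v):=\omega_k\big((v-\lambda_k)^2-s\big)+d_k,\qquad v\in I_k,
\end{equation}
where $d_2:=0$ and $d_1,d_3$ are chosen to make $u$ continuous. Define
\begin{equation}\label{eq:C}
C_1:=\Var[u(V)],\qquad C_2:=s\sum_{k=1}^3p_k\omega_k^2,\qquad C_3:=2\sum_{k=1}^3p_k\omega_k^2.
\end{equation}
These positive constants depend only on $w$. With $a_1,a_2$ given in terms of $\Sigma$ by \eqref{eq:repr}, we set
\begin{equation}\label{eq:tau}
\tau_w^2(\Sigma):=a_1^2a_2^2\,K_1+\big(a_1^2\sigma_2^2+2a_1a_2r+a_2^2\sigma_1^2\big)K_2+\big(\sigma_1^2\sigma_2^2+2a_1a_2r\big)K_3,
\end{equation}
where $K_1:=C_1-4C_2+C_3$, $K_2:=C_2-C_3$ and $K_3:=C_3$. The test statistic associated with $w$ is
\[
S_n^w:=\frac{\sqrt n}{\tau_w(\hat\Sigma)}\,(w_1\hat r_1+w_2\hat r_2+w_3\hat r_3).
\]
The statistics of \cite{W24} are
\[
T_n=S_n^{(1,-2,1)},\qquad L_n=S_n^{(1,-1,0)},\qquad R_n=S_n^{(0,-1,1)}.
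\]
Indeed, \eqref{eq:tau} evaluated at $\hat\Sigma$ gives their Equations (12) and (14); the constants are compared in Remark~\ref{rem:constants}.

\begin{theorem}\label{th:main}
Let $X\sim N_2(\mu,\Sigma)$ be non-degenerate and let $\alpha\in\bR^2\setminus\{0\}$. Then, for every contrast $w$, we have
\[
S_n^w\xrightarrow{d}N(0,1),\qquad n\to\infty.
\]
In particular, this holds for $T_n$, $L_n$ and $R_n$.
\end{theorem}

\appendix

\section{Mathematical framework and proofs}\label{S:proofs}

Applying \eqref{eq:repr} to each observation, we get i.i.d. copies $Z_i=(V_i,W_i)$ of $Z=(V,W)$. The clusters $B_k$ are determined by the ranks of $V_1,\ldots,V_n$. We start with the lemma that deals with the ranking.

\begin{lemma}\label{lm:main}
Let $g_1,g_2,g_3$ be polynomials in two variables with $\bE[g_k(Z)\mid V\in I_k]=0$. Define
\[
\psi(v,x):=g_k(v,x)+\delta_k,\qquad v\in I_k,
\]
where $\delta_2:=0$ and the constants $\delta_1,\delta_3$ are chosen to make $v\mapsto\bE[\psi(v,W)]$ continuous. Then
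\[
\frac1{\sqrt n}\sum_{k=1}^3\sum_{i\in B_k}g_k(Z_i)\xrightarrow{d}N\big(0,\Var[\psi(Z)]\big).
\]
\end{lemma}

\begin{proof}
Put $f_k:=g_k+\delta_k$. Since $\sum_km_k\delta_k=n\sum_kp_k\delta_k+O(1)=n\,\bE[\psi(Z)]+O(1)$, we have
\[
\sum_{k=1}^3\sum_{i\in B_k}g_k(Z_i)=\sum_{i=1}^n\big(\psi(Z_i)-\bE[\psi(Z)]\big)+\Delta+O(1),\qquad
\Delta:=\sum_{k=1}^3\sum_{i\in B_k}\big(f_k(Z_i)-\psi(Z_i)\big).
\]
By the central limit theorem, it suffices to show that $\Delta=o_\bP(\sqrt n)$.

Let $(t_1,t_2):=(-c,c)$. For $l=1,2$, let $\hat t_l$ be the $[n\Phi(t_l)]$-th smallest of $V_1,\ldots,V_n$, and let $h_l:=f_l-f_{l+1}$. The continuity assumption says that $\bE[h_l(t_l,W)]=0$. We have $\psi(Z_i)=f_3(Z_i)+\sum_lh_l(Z_i)1_{\{V_i\leq t_l\}}$, and the same expression with $\hat t_l$ in place of $t_l$ equals $f_k(Z_i)$ for $i\in B_k$. Thus
\[
\Delta=\Delta_1+\Delta_2,\qquad \Delta_l:=\sum_{i=1}^nh_l(Z_i)\big(1_{\{V_i\leq\hat t_l\}}-1_{\{V_i\leq t_l\}}\big).
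\]
Fix $l$ and let $J$ be the closed interval with endpoints $t_l$ and $\hat t_l$. By the law of large numbers, $\hat t_l\to t_l$ in probability. The non-zero differences of indicators in $\Delta_l$ occur only for $V_i\in J$ and all have the same sign. Hence their number is
\[
\nu=\big|\,[n\Phi(t_l)]-\#\{i\colon V_i\leq t_l\}\,\big|,
\]
which is $O_\bP(\sqrt n)$ by Chebyshev's inequality. Given $\cV:=\sigma(V_1,\ldots,V_n)$, the indicators are fixed and the $W_i$ are i.i.d., so
\[
\big|\bE[\Delta_l\mid\cV]\big|\leq\nu\sup_{v\in J}\big|\bE[h_l(v,W)]\big|=o_\bP(\sqrt n),\qquad
\Var[\Delta_l\mid\cV]\leq\nu\sup_{v\in J}\bE\big[h_l(v,W)^2\big]=O_\bP(\sqrt n).
\]
Here we used that both expectations under the suprema are polynomials in $v$, and the first one vanishes at $t_l$. For $\varepsilon>0$, the conditional Chebyshev inequality and bounded convergence give
\[
\bP\big[\,|\Delta_l-\bE[\Delta_l\mid\cV]|>\varepsilon\sqrt n\,\big]\leq\bE\left[\min\left(1,\frac{\Var[\Delta_l\mid\cV]}{\varepsilon^2n}\right)\right]\to0.
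\]
Therefore $\Delta_l=o_\bP(\sqrt n)$, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Set $\theta_1:=a_1a_2$, $\theta_2:=a_1b_2+a_2b_1$ and $\theta_3:=b_1b_2$.

First, we write each $\hat r_k$ as a single sum. Let $\xi_{k,j}(v,x):=a_j(v-\lambda_k)+b_jx$, so that $\xi_{k,j}(Z_i)$ differs from $X_{i,j}$ by a constant. Then $\xi_{k,1}\xi_{k,2}=\theta_1s+\theta_3+e_k$, where
\[
e_k(v,x):=\theta_1\big((v-\lambda_k)^2-s\big)+\theta_2(v-\lambda_k)x+\theta_3(x^2-1).
\]
Given $V\in I_k$, both $\xi_{k,j}(Z)$ and, by \eqref{eq:rule}, $e_k(Z)$ have mean zero. Lemma~\ref{lm:main}, applied with only one non-zero polynomial, shows that their sums over $B_k$ are $O_\bP(\sqrt n)$. As the sample covariance is invariant under shifts, we get
\begin{equation}\label{eq:rk}
\hat r_k=\frac1{m_k}\sum_{i\in B_k}\xi_{k,1}(Z_i)\,\xi_{k,2}(Z_i)-\prod_{j=1}^2\Bigg(\frac1{m_k}\sum_{i\in B_k}\xi_{k,j}(Z_i)\Bigg)
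=\theta_1s+\theta_3+\frac1{np_k}\sum_{i\in B_k}e_k(Z_i)+O_\bP(n^{-1}).
\end{equation}

Second, we find the limit of the contrast. The constant $\theta_1s+\theta_3$ cancels because $\sum_kw_k=0$, so we apply Lemma~\ref{lm:main} to $g_k:=\omega_ke_k$. Since $\bE[e_k(v,W)]=\theta_1((v-\lambda_k)^2-s)$, we have $\delta_k=\theta_1d_k$ and
\[
\psi(v,x)=\theta_1u(v)+\theta_2\,\omega_k(v-\lambda_k)\,x+\theta_3\,\omega_k(x^2-1),\qquad v\in I_k.
\]
The variables $1$, $W$ and $W^2-1$ are orthogonal, have second moments $1$, $1$ and $2$, and are independent of $V$. Hence the three terms of $\psi(Z)$ are uncorrelated, and \eqref{eq:rule} and \eqref{eq:C} give
\begin{equation}\label{eq:limit}
\sqrt n\sum_{k=1}^3w_k\hat r_k\xrightarrow{d}N\big(0,\ \theta_1^2C_1+\theta_2^2C_2+\theta_3^2C_3\big).
\end{equation}

Finally, we identify the variance. From $\sigma_j^2=a_j^2+b_j^2$ and $r=\theta_1+\theta_3$, we get $\sigma_1^2\sigma_2^2=(\theta_1-\theta_3)^2+\theta_2^2$, and \eqref{eq:tau} becomes
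\[
\tau_w^2(\Sigma)=\theta_1^2K_1+(4\theta_1^2+\theta_2^2)K_2+(3\theta_1^2+\theta_2^2+\theta_3^2)K_3=\theta_1^2C_1+\theta_2^2C_2+\theta_3^2C_3.
\]
This is positive, since $\sigma_1^2\sigma_2^2>0$ prevents $\theta_1,\theta_2,\theta_3$ from all vanishing. Thus $\tau_w$ is positive and continuous on positive definite matrices. The matrix $\hat\Sigma$ is almost surely positive definite and tends to $\Sigma$ by the law of large numbers. Slutsky's theorem and \eqref{eq:limit} complete the proof.
\end{proof}

\begin{remark}[Values of the constants]\label{rem:constants}
Conditioning on the cluster in \eqref{eq:u}, we get
\[
C_1=\sum_{k=1}^3p_k\omega_k^2(\kappa_k-s^2)+q(d_1^2+d_3^2)-q^2(d_1+d_3)^2,
\]
where $d_k=\omega_2(c^2-s)-\omega_k((\lambda-c)^2-s)$ for $k=1,3$, and $\kappa_k:=\bE[(V-\lambda_k)^4\mid V\in I_k]$. Integration by parts yields
\[
\kappa_1=\kappa_3=3s-\lambda(\lambda-c)^3-\lambda^2\big((\lambda-c)^2-s\big),\qquad \kappa_2=3s-c^2(1-s).
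\]
By symmetry, $L_n$ and $R_n$ have the same constants. Numerically, $\lambda\approx1.40516$, $s\approx0.21775$, $\kappa_1\approx0.22888$ and $\kappa_2\approx0.09013$, which gives
\[
\begin{array}{c|ccc|ccc}
 & C_1&C_2&C_3&K_1&K_2&K_3\\\hline
T_n&3.199&3.641&33.442&22.076&-29.801&33.442\\
L_n,\ R_n&1.279&1.460&13.409&8.848&-11.949&13.409
\end{array}
\]
In \cite{W24}, the constants $C_1,C_2,C_3$ are defined as the coefficients of $\theta_1^2,\theta_2^2,\theta_3^2$ in the limiting variance (written there in trigonometric form, see their Equation (A.41) and Remark~6). By \eqref{eq:limit}, they are the constants \eqref{eq:C}. The formulas given there for $C_2$ and $C_3$ coincide with ours, and we do not use the longer expansions printed there for $C_1$. All the numerical values agree to within $10^{-3}$; the small differences are consistent with the truncated value $q\approx0.19808$ quoted there.
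\end{remark}

\end{document}
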